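# The price of a weak factor in high-dimensional two-sample inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two $p$-variate normal samples of comparable sizes, with total size $n\le p$, share a spiked covariance matrix with a fixed number $r$ of spikes. We study the squared Mahalanobis distance between the means, and the standardized squared length of the mean difference outside the principal subspace. Suppose the Mahalanobis distance is bounded and the spikes, in units of the noise variance, are within a fixed factor $\kappa>1$ of $\ell_1,\ldots,\ell_r\ge1$. We prove that the minimax error for both quantities is of order $\min\{1,\rho\}$, where
$$\rho=\frac{\sqrt p}{n}\prod_{j=1}^r\Big(1+\frac{p}{n\ell_j^2}\Big).$$
This is also the separation boundary for testing whether the mean difference lies in the principal subspace. Thus every factor too weak for principal component analysis has its own multiplicative price. A single Krylov subspace estimator has error $O(\rho)$ for all spike sizes, given only an upper bound on $r$. With $r$ spikes of unrestricted size, a bounded Mahalanobis distance can be estimated consistently if and only if $p=o(n^{1+1/(2r+1)})$. Confidence intervals for this distance that remain valid under one additional factor have optimal length of order $\min\{1,\sqrt{p/n}\,\rho\}$.

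*Keywords:* high dimension, Mahalanobis distance, minimax rate, principal subspace, spiked covariance model, weak factors

## 1. Introduction

Let $X_{k,1},\ldots,X_{k,n_k}$, $k=1,2$, be independent samples from $N_p(\mu_k,\boldsymbol\Sigma)$, and put $\mu=\mu_1-\mu_2$ and $n=n_1+n_2$. We work in the spiked covariance model
$$\boldsymbol\Sigma=\sigma^2(\mathbf I_p+\mathbf V\boldsymbol\Lambda\mathbf V^T),\qquad \boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_r),\tag{1}$$
where $\mathbf V$ is $p\times r$ with orthonormal columns and $\lambda_1\ge\cdots\ge\lambda_r>0$. The column space of $\mathbf V$ is the principal subspace. We ask how accurately one can determine
$$\theta_1=\mu^T\boldsymbol\Sigma^{-1}\mu\qquad\text{and}\qquad\theta_0=\sigma^{-2}\|(\mathbf I_p-\mathbf V\mathbf V^T)\mu\|^2 .$$
The first is the squared Mahalanobis distance. It governs the power of Hotelling's test and the error of the best classifier. The second is the part of the difference that the latent factors cannot explain. The hypotheses
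$$H_0:\theta_0=0\quad\text{vs.}\quad H_1:\theta_0>0\tag{2}$$
ask whether the populations differ only in the means of their factors. This question arises when the factors are batch effects (Leek and Storey, 2007), and $H_0$ has the form of the pricing restriction of Ross (1976).

The statistics of Bai and Saranadasa (1996) and Chen and Qin (2010) estimate $\|\mu\|^2$, and large spikes inflate their variance. Wang and Xu (n.d., 2018) projected the data off the leading sample eigenvectors. Assume $\lambda_j\asymp p^\beta$ with $\beta\ge1/2$, $p=o(n^2)$ and $\|\mu\|^2=O(\sqrt p/n)$. They showed that the projected statistic then estimates $\sigma^2\theta_0$ with error of order $\sqrt p/n$. Aoshima and Yata (2018) also treated strong spikes. Recently, Wang (2026) gave a test of $\mu=0$ that attains the known-covariance power against shifts orthogonal to the principal subspace, without conditions on the spike sizes. These results concern signals near $\mu=0$, where weak spikes do no harm.

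Away from $\mu=0$, weak spikes matter. A spike of constant size can change $\theta_0$ and $\theta_1$ by a constant. Yet a spike below order $\sqrt{p/n}$ does not separate from the bulk of the sample spectrum (Baik et al., 2005; Paul, 2007). Inference based on principal components, including the weak factor theory of Fan et al. (2024), needs a consistently estimable subspace and does not reach this range.

A second line of work avoids eigenvectors. Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018) studied explained variance, the regression analogue of $\theta_1$. Kong and Valiant (2018), the closest to our work, used polynomial statistics. For a general well-conditioned covariance they showed that accuracy $\varepsilon$ takes about $p^{1-1/\log(1/\varepsilon)}$ observations. Hong et al. (2026) proposed estimators of quadratic forms in $\boldsymbol\Sigma^{-1}$ for $p>n$. To our knowledge, the optimal rates under (1) have not been determined when weak spikes are present.

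We determine these rates for fixed $r$, balanced samples, $p\ge n$ and bounded $\theta_1$. If the spikes are within a fixed factor $\kappa>1$ of $\ell_1,\ldots,\ell_r\ge1$, the minimax error for $\theta_0$ and for $\theta_1$, and the separation boundary for (2), are all of order $\min\{1,\rho(\ell)\}$, where
$$\rho(\ell)=\frac{\sqrt p}{n}\prod_{j=1}^r\Big(1+\frac{p}{n\ell_j^2}\Big).\tag{3}$$
Spikes above $\sqrt{p/n}$ cost nothing in rate, and each spike below it costs a factor $p/(n\ell_j^2)$. Two consequences stand out. The principal subspace can be projected out even when principal component analysis does not find it. Also, the number of factors enters the exponent of the rate, although it does not affect the boundary for testing $\mu=0$.

Section 2 gives the lower bounds. Section 3 constructs an estimator and a confidence interval that attain them. Section 4 describes the resulting phase transitions, and Section 5 lists open problems. The proofs are in the appendices.

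## 2. Limits of inference under spiked covariance

We write $\gamma=p/n$ and $\epsilon=\sqrt p/n$, and fix $\alpha\in(0,1/4)$.

**Assumption 1.** *The covariance matrix has the form (1) with $0\le r\le R$, where $R\ge1$ is a known constant. Moreover, $p\ge n$ and $\min(n_1,n_2)\ge\eta n$ for a constant $\eta>0$.*

Fix $\kappa>1$ and $M>0$. A *profile* is a vector $\ell=(\ell_1,\ldots,\ell_r)$ with $\ell_1\ge\cdots\ge\ell_r\ge1$. It may depend on $n$ and $p$ in any way. Let $\mathcal P(\ell)$ be the set of $(\mu_1,\mu_2,\boldsymbol\Sigma)$ satisfying (1) with
$$\kappa^{-1}\ell_j\le\lambda_j\le\kappa\ell_j\quad(j=1,\ldots,r),\qquad\theta_1\le M .$$
Let $\mathcal Q_r$ be the set of parameters with at most $r$ spikes, of any size, and $\theta_1\le M$.

The hardest alternatives form a chain. Take nearly orthonormal random vectors $g_0,\ldots,g_r$. Let $\mu$ be a multiple of $g_0$, and give the $j$th factor the loading $\sqrt{\ell_j}(g_{j-1}+\delta g_j)$. Then $\mu$ is outside the principal subspace. If $g_r$ is deleted from the last loading, the loadings span $g_0,\ldots,g_{r-1}$ and $\mu$ is inside it.

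The two models differ only at the far end of the chain. Heuristically, information must travel there from the group labels, and each weak factor attenuates it. The next lemma makes this precise. It combines the information-percolation bound of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) with the formula of Guo et al. (2005).

**Lemma 1.** *Attach independent uniform signs $\xi_v$ to the vertices of a finite simple graph. For each edge $e=\{u,v\}$ observe $y_e=\sqrt{s_e}\,\xi_u\xi_v+z_e$, where the $z_e$ are independent $N(0,1)$ variables. Let $P$ be the law of the observations, and let $P'$ be their law when $s_e$ is replaced by zero on a set $\mathcal L$ of edges. Then*
$$\mathrm{KL}(P\|P')\le\frac12\sum_{e\in\mathcal L}\Big(s_e^2+\sum_{\mathcal C\ni e}\ \prod_{e'\in\mathcal C}s_{e'}\Big),$$
*where the inner sum is over the simple cycles containing $e$.*

The following two theorems give the lower bounds.

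**Theorem 1.** *There are $c>0$ and $n_0$, depending only on $(r,\kappa,M,\alpha)$, such that the following hold for all $p\ge n\ge n_0$ and every profile $\ell$ of length $r$.*

(a) *For $t\in\{0,1\}$, every estimator $\hat\theta$ satisfies*
$$\sup_{\mathcal P(\ell)}\Pr\big(|\hat\theta-\theta_t|\ge c\min\{1,\rho(\ell)\}\big)\ge\frac{1-\alpha}{2}.$$

(b) *Every test of (2) with level $\alpha$ on $\mathcal P(\ell)$ has power at most $2\alpha$ at some point of $\mathcal P(\ell)$ with $\theta_0\ge c\min\{1,\rho(\ell)\}$.*

**Theorem 2.** *In the setting of Theorem 1, let $I$ be a confidence interval for $\theta_1$ with coverage at least $1-\alpha$ on $\mathcal Q_{r+1}$. Then its length satisfies*
$$\sup_{\mathcal P(\ell)}\Pr\big(|I|\ge c\min\{1,\sqrt\gamma\,\rho(\ell)\}\big)\ge1-3\alpha .$$

**Remark 1.** Both theorems hold even if $\sigma^2$ and $\mu_2$ are known. The class $\mathcal P(\ell)$ is local in the spikes, since $\kappa$ may be arbitrarily close to one.

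## 3. A Krylov subspace procedure

Diagonalizing $\boldsymbol\Sigma$ shows that, for $t\in\{0,1\}$,
$$\theta_t=\min_{a\in\mathbb R^p}\Big\{\sigma^{-2}\|\mu-(\boldsymbol\Sigma-\sigma^2\mathbf I_p)a\|^2+t\,a^T(\boldsymbol\Sigma-\sigma^2\mathbf I_p)a\Big\}.\tag{4}$$
The objective depends on $a$ only through $\mathbf V^Ta$. We therefore need not estimate $\mathbf V$. It is enough to find a vector $a$ whose $r$ principal coordinates are right and whose variance $a^T\boldsymbol\Sigma a$ is not too large.

We search for such a vector in a Krylov subspace. The idea of combining (4) with powers of $\boldsymbol\Sigma$ applied to $\mu$ is familiar from quadrature bounds for quadratic forms (Golub and Meurant, 2010) and partial least squares (Helland, 1990). Here the powers are noisy, and large spikes amplify the noise. We control this by including the leading sample eigenvectors in the subspace.

Split the data into $R+3$ folds, numbered $0,\ldots,R+2$. Each fold has $m_k=\lfloor n_k/(R+3)\rfloor$ observations from sample $k$. Put $m=m_1+m_2-2$ and $\tau=1/m_1+1/m_2$. Let $x_l$ and $\mathbf S_l$ be the difference of sample means and the pooled covariance matrix in fold $l$.

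Fold 0 gives the noise estimate
$$\hat\sigma^2=\frac{m}{p(m-R)}\sum_{j>R}\lambda_j(\mathbf S_0),$$
where $\lambda_j(\cdot)$ denotes the $j$th largest eigenvalue. This is a variant of the bias-corrected estimator of Wang and Xu (n.d.). Let $\mathcal A_0$ be the span of the $R$ leading eigenvectors of $\mathbf S_0$, and define
$$\mathcal A_l=\mathcal A_{l-1}+\mathbf S_l\mathcal A_{l-1}+\operatorname{span}(x_l),\qquad l=1,\ldots,R+1 .$$
These subspaces have dimension at most $2^{R+1}(R+1)$.

Write $x=x_{R+1}$ and $\mathbf S=\mathbf S_{R+1}$. We estimate the objective in (4) by
$$\hat J_t(a)=\hat\sigma^{-2}\|x-(\mathbf S-\hat\sigma^2\mathbf I_p)a\|^2-p\Big(\tau+\frac{a^T\mathbf Sa}{m}\Big)+t\,a^T(\mathbf S-\hat\sigma^2\mathbf I_p)a .$$
For a constant $L$, put $w=1+Ln^{-1/2}$ and $\operatorname{pen}(a)=L\epsilon(1+a^T\mathbf Sa)$. The proposed estimator is
$$\hat\theta_t=w\inf_{a\in\mathcal A_R}\{\hat J_t(a)+\operatorname{pen}(a)\}.$$

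The last fold checks whether any factor remains in the residual $x-\mathbf Sa$. Define
$$\hat U(a)=\hat\sigma^{-4}(x-\mathbf Sa)^T(w\mathbf S_{R+2}-\hat\sigma^2\mathbf I_p)(x-\mathbf Sa),$$
$$\check\theta_1=\sup_{a\in\mathcal A_R}\big[w^{-1}\{\hat J_1(a)-\operatorname{pen}(a)\}-\hat U(a)\big].$$
Both optimizations are quadratic problems in a bounded number of variables. An infinite value is replaced by zero.

**Theorem 3.** *Under Assumption 1, there are $L$, $C$ and $n_0$, depending only on $(R,\eta,\alpha)$, with the following property. Put*
$$\rho_t=\frac{\sqrt p}{n}\prod_{j=1}^r\Big(1+\frac{p}{n(\lambda_j+t)^2}\Big).$$
*For $n\ge n_0$ and all $\mu_1,\mu_2,\boldsymbol\Sigma$, with probability at least $1-\alpha$:*

(a) $\theta_t\le\hat\theta_t\le\theta_t+C(1+\theta_1)\rho_t$ *for $t=0,1$;*

(b) $\theta_1-C(1+\theta_1)\sqrt\gamma\,\rho_1\le\check\theta_1\le\theta_1$;

(c) *if $\mu=0$, then $\hat\theta_1\le C\sqrt p/n$.*

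**Remark 2.** Theorem 3 places no bound on the spikes or their ratios, and requires no eigenvalue gap. The procedure does not use $r$, $\sigma^2$ or the $\lambda_j$. Its error adapts to the weak spikes although it never estimates them.

**Remark 3.** By (a) and (c), rejecting $\mu=0$ when $\hat\theta_1>C\sqrt p/n$ has level $\alpha$ and power at least $1-\alpha$ whenever $\theta_1>C\sqrt p/n$. This holds for all spike sizes. Weak factors make a difference hard to measure and to attribute, but they do not make it harder to detect.

## 4. Minimax rates and phase transitions

For a parameter set $\mathcal P$, let $\mathcal E_t(\mathcal P)$ be the infimum of all $e>0$ for which some estimator satisfies $\sup_{\mathcal P}\Pr(|\hat\theta-\theta_t|>e)\le\alpha$. In this section Assumption 1 holds and $n$ is large. The constants in $\asymp$ depend only on $(R,\eta,\kappa,M,\alpha)$.

On $\mathcal P(\ell)$ we have $\rho_t\le\kappa^{2r}\rho(\ell)$ and $0\le\theta_0\le\theta_1\le M$. Truncating the procedures of Section 3 to $[0,M]$ and applying Theorems 1–3 gives our main conclusion.

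**Corollary 1.** *For every profile $\ell$ of length $r\le R$:*

(a) $\mathcal E_0(\mathcal P(\ell))\asymp\mathcal E_1(\mathcal P(\ell))\asymp\min\{1,\rho(\ell)\}$.

(b) *The separation boundary for (2) on $\mathcal P(\ell)$ is $\theta_0\asymp\min\{1,\rho(\ell)\}$. It is attained by rejecting when $\hat\theta_0>C(1+M)\kappa^{2r}\rho(\ell)$.*

(c) *If $r<R$, then among intervals for $\theta_1$ with coverage $1-\alpha$ on $\mathcal Q_R$, the optimal length on $\mathcal P(\ell)$, in probability, is of order $\min\{1,\sqrt\gamma\,\rho(\ell)\}$. It is attained by $[\check\theta_1,\hat\theta_1]\cap[0,M]$.*

Next, $\rho_1\le2^R\epsilon\gamma^R$ on $\mathcal Q_R$, and $\mathcal Q_R$ contains $\mathcal P(1,\ldots,1)$. This gives the rate for unrestricted spikes.

**Corollary 2.** *We have*
$$\mathcal E_1(\mathcal Q_R)\asymp\min\Big\{1,\frac{\sqrt p}{n}\Big(\frac pn\Big)^R\Big\}.$$
*A uniformly consistent estimator of $\theta_1$ on $\mathcal Q_R$ exists if and only if $p=o(n^{1+1/(2R+1)})$.*

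For sufficiency, one lets $\alpha$ tend to zero slowly in Theorem 3. Finally, take $\ell_j=p^\beta$ as in Wang and Xu (n.d.), but now with any $\beta\ge0$. Then
$$\rho(\ell)\asymp\frac{\sqrt p}{n}+\frac{p^{1/2+r(1-2\beta)}}{n^{r+1}} .$$

**Corollary 3.** *Let $\ell_1=\cdots=\ell_r=p^\beta$. Each of $\theta_0$ and $\theta_1$ can be estimated uniformly consistently on $\mathcal P(\ell)$ if and only if $p=o(n^b)$, where $b=2$ for $\beta\ge1/4$ and*
$$b=\frac{2r+2}{2r+1-4r\beta}\qquad\text{for }0\le\beta<1/4 .$$

Table 1 lists the exponents for spikes of constant size. Its second row follows from Corollary 1(c). Read column by column, the thresholds run through $p=n^{1+1/j}$, $j=1,2,\ldots$.

**Table 1.** The task is possible on $\mathcal P(1,\ldots,1)$ if and only if $p=o(n^b)$.

| Task | $r=0$ | $r=1$ | $r=2$ | general $r$ |
|---|---|---|---|---|
| Consistent estimation | $2$ | $4/3$ | $6/5$ | $1+1/(2r+1)$ |
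| Shrinking interval for $\theta_1$, valid on $\mathcal Q_{r+1}$ | $3/2$ | $5/4$ | $7/6$ | $1+1/(2r+2)$ |

Even if all $r$ spikes are strong, an interval that allows for one unseen factor can shrink only when $p=o(n^{3/2})$.

## 5. Concluding remarks

The complement of the principal subspace remains useful well below the threshold at which principal component analysis fails, and (3) gives the cost of using it. The dependence on $r$ has a parallel in finite mixtures, where the number of atoms determines how many moments are needed (Wu and Yang, 2020). Here the relevant moments are $\mu^T\boldsymbol\Sigma^j\mu$, whose estimation errors grow geometrically in $j$, as in Kong and Valiant (2018).

Our results concern rates. The constant $L$ is not explicit, and we make no claim about performance at moderate sample sizes. Sharp constants, a growing number of factors, heteroscedastic noise and non-normal data remain open.

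## Appendix A. Proofs of the results in Section 2

**Proof of Lemma 1.** Write $\xi_e=\xi_u\xi_v$ for $e=\{u,v\}$. For a bounded random vector $W$ and an independent standard normal vector $Z$, Guo et al. (2005) showed that the mutual information satisfies
$$I(W;W+Z)=\frac12\int_0^1\mathrm E\|W-\mathrm E(W\mid\sqrt hW+Z)\|^2\,dh .$$
The divergence of the law of $W+Z$ from that of $Z$ is $\frac12\mathrm E\|W\|^2-I(W;W+Z)$. Apply these facts to $W=(\sqrt{s_e}\xi_e)_{e\in\mathcal L}$, conditionally on the observations outside $\mathcal L$. We get
$$\mathrm{KL}(P\|P')=\frac12\int_0^1\sum_{e\in\mathcal L}s_e\,\mathrm E_h\big[\mathrm E_h(\xi_e\mid y)^2\big]\,dh,\tag{5}$$
where $\mathrm E_h$ refers to the model with $s_e$ multiplied by $h$ on $\mathcal L$.

We claim that $\mathrm E[\mathrm E(\xi_e\mid y)^2]$ does not decrease if one Gaussian observation $y_{e'}$, of strength at most $s$, is replaced by a channel that reveals $\xi_{e'}$ with probability $\min(1,s)$ and otherwise reveals nothing.

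Condition on all other observations, of either type. Write $\mathrm E(\xi_e\mid\xi_{e'})=A+B\xi_{e'}$ and $q=\Pr(\xi_{e'}=1)$. For either channel,
$$\mathrm E[\mathrm E(\xi_e\mid y_{e'})^2]=(\mathrm E\xi_e)^2+B^2\operatorname{Var}\{\mathrm E(\xi_{e'}\mid y_{e'})\}.$$
For the revealing channel the last variance is $4q(1-q)\min(1,s)$. For the Gaussian channel it is at most $4q(1-q)$. If $\phi_\pm$ are the two normal densities, it also equals
$$4q^2(1-q)^2\int\frac{(\phi_+-\phi_-)^2}{q\phi_++(1-q)\phi_-}\le4q(1-q)\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le4q(1-q)s .$$
The first inequality is Cauchy–Schwarz, and the last integral is at most $2(1-e^{-s/2})$. This proves the claim.

Now replace all observations in turn. Then $\mathrm E(\xi_e\mid y)^2$ is the indicator that revealed edges connect the ends of $e$. By a union bound, its expectation is at most the sum of $\prod s_{e'}$ over self-avoiding paths joining those ends. Such a path is $e$ itself or forms a simple cycle with $e$. Substitution in (5) proves the lemma. □

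**Proofs of Theorems 1 and 2.** Take $\sigma=1$ and $\mu_2=0$. Put $N=2r+2$. Choose $c_1\in(0,1)$ so that $\bar\pi=6N^2c_1^2\le\alpha^2/16$, and choose $\delta\in(0,1/2)$ with $(1-\delta)^3\ge1/\kappa$.

*Step 1: three priors.* Let $w_1,\ldots,w_k$ be those $\ell_j$ that are at most $c_1\sqrt\gamma$, and put $w_{k+1}=c_1$. Place the other $r-k$ spikes, with sizes exactly $\ell_j$, on the first $r-k$ coordinate axes, and let $\mu$ vanish there. These coordinates will be independent of the rest and have the same law in all models, so we discard them. There remain $p'=p-r+k\ge p/2$ coordinates.

Let $g_0,\ldots,g_k$ be independent and uniform on $\{\pm p'^{-1/2}\}^{p'}$. Let $f_1,\ldots,f_{k+1}$ be independent $N_n(0,\mathbf I_n)$ vectors, and let $\iota\in\{0,1\}^n$ indicate the first sample. For $\zeta>0$, consider the $2k+2$ matrices
$$\zeta g_0\iota^T,\quad\sqrt{w_1}\,g_0f_1^T,\quad\delta\sqrt{w_1}\,g_1f_1^T,\quad\ldots,\quad\sqrt{w_k}\,g_{k-1}f_k^T,\quad\delta\sqrt{w_k}\,g_kf_k^T,\quad\sqrt{w_{k+1}}\,g_kf_{k+1}^T.\tag{6}$$
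In model $i\in\{0,1,2\}$, the $p'\times n$ data matrix is the sum of the first $2k+i$ of these and a standard Gaussian matrix. Given $\mathbf G=(g_0,\ldots,g_k)$, each model is a normal two-sample model with covariance $\mathbf I+\mathbf B\mathbf B^T$. Column $j$ of $\mathbf B$ is the total coefficient of $f_j^T$.

We compare models 0 and 1 with $\zeta^2=c_2\min\{1,\rho(\ell)\}$. We compare models 1 and 2 with $\zeta^2=c_2\min\{1,\sqrt\gamma\rho(\ell)\}$. The constant $c_2\le M$ is chosen in Step 3.

Put $\upsilon=c_1\delta(\delta/3)^{2r}/8$ and $\Omega_0=\{\|\mathbf G^T\mathbf G-\mathbf I\|\le\upsilon\}$. By Markov's inequality, $\Pr(\Omega_0^c)\le k(k+1)/(p'\upsilon^2)\le\alpha/4$ for large $n$.

In models 0 and 1, $\mathbf B=\mathbf G\mathbf T\operatorname{diag}(\sqrt{w_1},\ldots,\sqrt{w_k})$, where the singular values of $\mathbf T$ lie in $[1-\delta,1+\delta]$. On $\Omega_0$, therefore, $\mathbf B^T\mathbf B$ lies between $\kappa^{-1}$ and $\kappa$ times $\operatorname{diag}(w_1,\ldots,w_k)$ in the positive semidefinite order. In all models $\theta_1\le\zeta^2\le M$. So on $\Omega_0$ the parameters of models 0 and 1 belong to $\mathcal P(\ell)$, and those of model 2 belong to $\mathcal Q_{r+1}$.

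*Step 2: separation.* We have $\theta_t=\min_c\{\|\mu-\mathbf Bc\|^2+t\|c\|^2\}$. On $\Omega_0$, its value in model $i$ is within a factor $1\pm\upsilon$ of $\zeta^2\vartheta_{t,i}$, where $\vartheta_{t,i}\in[0,1]$ is the value for orthonormal $\mathbf G$ and $\zeta=1$. For $k\ge1$,
$$\vartheta_{t,i}=\min_{u\in\mathbb R^k}\Big\{(1-u_1)^2+\sum_{j<k}(\delta u_j+u_{j+1})^2+\chi_i\delta^2u_k^2+t\sum_{j\le k}\frac{u_j^2}{w_j}\Big\}.$$
Here $\chi_0=0$ and $\chi_1=1$. For $t=1$, minimizing out the extra factor gives $\chi_2=1/(1+c_1)$. In particular, $\vartheta_{0,0}=0$.

The minimizer $u^*$ for $i=1$ solves a positive definite tridiagonal system with right side $(1,0,\ldots,0)^T$. Its off-diagonal entries are $\delta$, and its diagonal entries are $1+\delta^2+t/w_j\le3$. Cramer's rule and Hadamard's inequality give $|u_k^*|\ge\delta^{k-1}3^{-k}$. Inserting $u^*$ in the other two objectives yields
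$$\vartheta_{t,1}-\vartheta_{t,0}\ge(\delta/3)^{2k},\qquad\vartheta_{1,1}-\vartheta_{1,2}\ge\frac{c_1}{2}(\delta/3)^{2k}.$$
These bounds also hold for $k=0$, where $\vartheta_{t,0}=0$, $\vartheta_{t,1}=1$ and $\vartheta_{1,2}=1/(1+c_1)$.

Both gaps are at least $4\upsilon$. Hence, on $\Omega_0$, all values of $\theta_t$ in model 1 exceed all values in model 0 by at least $2\upsilon\zeta^2$. The same holds for $\theta_1$ in models 1 and 2.

*Step 3: divergence.* Split the Gaussian noise into $N$ independent parts of variance $1/N$. Reveal each matrix in (6) separately, with its own part of the noise, and reveal all $|f_{ji}|$. This can only increase the divergence between two models.

Given the $|f_{ji}|$, we are in the setting of Lemma 1. The graph has layers
$$\{o\},\ G_0,\ F_1,\ G_1,\ \ldots,\ F_k,\ G_k,\ F_{k+1},$$
and consecutive layers are completely joined. The $p'$ vertices of $G_j$ carry the signs of $g_j$. The $n$ vertices of $F_j$ carry the signs of $f_j$. The root $o$ has sign $+1$, and making this sign random does not change the law of the observations.

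After reduction to sufficient row sums, each root edge has strength $Nn_1\zeta^2/p'$. Each edge at vertex $i$ of $F_j$ has strength at most $Nw_jf_{ji}^2/p'$. The set $\mathcal L$ corresponds to the one matrix by which the two models differ. When comparing models 0 and 1, we omit $F_{k+1}$.

We average the bound of Lemma 1 over the $|f_{ji}|$. A vertex of $F_j$ on a cycle meets two of its edges, and their product has mean at most $3(Nw_j/p')^2$. Choosing this vertex together with one $G$-vertex therefore contributes at most
$$\pi_j=\frac{3N^2nw_j^2}{p'}\le\frac{6N^2w_j^2}{\gamma}\le\bar\pi .$$

Consider first the terms that avoid the root. Read a cycle with $h$ vertices in $F$-layers starting from its marked edge in $\mathcal L$. There are at most $4^h$ possible sequences of layers. The terms $s_e^2$ correspond to $h=1$. All these terms sum to at most $\sum_{h\ge1}(4\bar\pi)^h\le8\bar\pi$.

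A cycle through the root with $h$ vertices in $F$-layers has $h+1$ vertices in $G$-layers. It has at most $2h$ edges in $\mathcal L$, and there are at most $4^h$ sequences of layers. Each sequence contributes at most $(Nn\zeta^2)^2/p'$ times the product of the $\pi_j$ over its visits to $F$-layers.

To contain an edge of $\mathcal L$, such a cycle must reach the last layer and return. It therefore visits each of $F_1,\ldots,F_k$ at least twice. When comparing models 1 and 2, it also visits $F_{k+1}$, and $\pi_{k+1}\le\bar\pi/\gamma$. Bound the factors for all other visits by $\bar\pi$ and sum over $h$. Writing $P_i$ for the law of the data in model $i$, we obtain
$$\mathrm{KL}(P_1\|P_0)\le4\bar\pi+C\frac{\zeta^4}{\epsilon^2}\prod_{j\le k}\frac{w_j^4}{\gamma^2},\qquad\mathrm{KL}(P_2\|P_1)\le4\bar\pi+C\frac{\zeta^4}{\gamma\epsilon^2}\prod_{j\le k}\frac{w_j^4}{\gamma^2},$$
with $C$ depending only on $r$. When $k=0$, the graph for the first comparison is a star, and the bound follows directly from $\sum_{e\in\mathcal L}s_e^2\le(Nn\zeta^2)^2/p'$.

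By the definition of the $w_j$,
$$\rho(\ell)\le(1+c_1^{-2})^r\epsilon\prod_{j\le k}\frac{\gamma}{w_j^2}.$$
Hence a small enough $c_2$ makes both divergences at most $\alpha^2/2$. Now condition the priors on $\Omega_0$. By Pinsker's inequality, the two mixtures in each comparison are within total variation distance $\alpha/2+2(\alpha/4)=\alpha$.

*Step 4: conclusion.* Take $c=\upsilon c_2$. An estimator with error below $\upsilon\zeta^2$ distinguishes models 0 and 1, and the two error probabilities must sum to at least $1-\alpha$. This gives Theorem 1(a).

Since $\theta_0=0$ in model 0, a level $\alpha$ test has average power at most $2\alpha$ in model 1. This gives Theorem 1(b).

For Theorem 2, consider the interval $I$ under model 1. With probability at least $1-\alpha$ it meets the range of $\theta_1$ in model 1. With probability at least $1-2\alpha$ it meets the range of $\theta_1$ in model 2. These ranges are $2\upsilon\zeta^2$ apart, which proves the theorem. □

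## Appendix B. Proofs of the results in Section 3

The procedure is scale invariant, so we take $\sigma=1$. Throughout, $n$ is large, and $C$ denotes constants depending only on $(R,\eta,\alpha)$. The notation $O(y)$ means bounded in norm by $Cy$. Note that $m\asymp n$, $\tau\asymp1/n$ and $p^{-1/2}\le n^{-1/2}\le\epsilon$. Put
$$\mathbf K=\mathbf V\boldsymbol\Lambda\mathbf V^T,\qquad\mathbf D=\mathbf I_r+\boldsymbol\Lambda,\qquad s(a)=(1+a^T\boldsymbol\Sigma a)^{1/2}.$$
We write $\mathbf S_l=\mathbf Y_l\mathbf Y_l^T/m$, where $\mathbf Y_l$ has $m$ independent $N_p(0,\boldsymbol\Sigma)$ columns and is independent of $x_l$.

**Lemma 2** (Davidson and Szarek, 2001, Theorem II.13). *Let $i\ge j$ and $y>0$. With probability at least $1-2e^{-y^2/2}$, all singular values of an $i\times j$ standard Gaussian matrix are within $\sqrt j+y$ of $\sqrt i$.*

Let $\Gamma\ge2$ be a constant fixed in the next proof. One of the $R+1$ intervals $(\Gamma^i\sqrt\gamma,\Gamma^{i+1}\sqrt\gamma]$, $0\le i\le R$, contains none of the numbers $1+\lambda_j$. Call it $(\omega,\Gamma\omega]$. Let $q$ be the number of $j$ with $1+\lambda_j>\Gamma\omega$.

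Subscripts $+$ and $-$ refer to the first $q$ and the remaining $r-q$ spikes. Thus
$$\|\mathbf D_-\|\le\omega\le C\sqrt\gamma,\qquad\|\mathbf D_+^{-1}\|\le(\Gamma\omega)^{-1}.$$
Statements about an empty block are void.

**Lemma 3.** *With probability at least $1-\alpha/(R+3)$, we have $\hat\sigma^2=1+O(p^{-1/2})$, and there is a $p\times q$ matrix $\mathbf H$ with columns in $\mathcal A_0$ such that*
$$\mathbf V_+^T\boldsymbol\Sigma^{1/2}\mathbf H=\mathbf I_q,\qquad\|\boldsymbol\Sigma^{1/2}\mathbf H\|\le2 .$$

**Proof.** In an eigenbasis of $\boldsymbol\Sigma$, the matrix $\mathbf Y_0$ has row blocks $\mathbf D_+^{1/2}\mathbf Z_+$, $\mathbf D_-^{1/2}\mathbf Z_-$ and $\mathbf Z$, where the $\mathbf Z$'s are standard Gaussian. Put $\mathbf W=\mathbf Z^T\mathbf Z$. By Lemma 2 and Chebyshev's inequality, the following hold with the stated probability, with constants that do not depend on $\Gamma$:

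- the singular values of $\mathbf Z_\pm$ lie in $[\sqrt m/2,2\sqrt m]$;
- $\|\mathbf W-p\mathbf I_m\|\le C\sqrt{pm}$;
- $|\operatorname{tr}\mathbf W-pm|\le C\sqrt{pm}$.

The matrix $\mathbf Y_0^T\mathbf Y_0-\mathbf W$ is positive semidefinite with rank at most $R$. So $\lambda_j(\mathbf W)\le\lambda_j(\mathbf Y_0^T\mathbf Y_0)\le\lambda_{j-R}(\mathbf W)$ for $R<j\le m$. After summing over $j$, each bound is $\operatorname{tr}\mathbf W$ minus $R$ eigenvalues of $\mathbf W$, and hence equals $p(m-R)+O(\sqrt{pm})$. This proves the claim about $\hat\sigma^2$.

Next write $\mathbf Y_0^T\mathbf Y_0-p\mathbf I_m=\mathbf Z_+^T\mathbf D_+\mathbf Z_++\mathbf N$, where $\|\mathbf N\|\le Cm\omega$. Let $\mathbf O$ contain the $q$ leading eigenvectors of this matrix, and let $\boldsymbol\Theta$ be the diagonal matrix of their eigenvalues. By Weyl's inequality, these eigenvalues are at least $m\Gamma\omega/8$ when $\Gamma$ is large.

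Let $\mathbf P_0$ project onto the kernel of $\mathbf Z_+$. Then $\mathbf P_0\mathbf O\boldsymbol\Theta=\mathbf P_0\mathbf N\mathbf O$, so $\|\mathbf P_0\mathbf O\|\le8C/\Gamma\le1/2$ for large $\Gamma$. It follows that $\|(\mathbf Z_+\mathbf O)^{-1}\|\le4/\sqrt m$. Define
$$\mathbf H=\mathbf Y_0\mathbf O(\mathbf Z_+\mathbf O)^{-1}\mathbf D_+^{-1}.$$
Its columns lie in $\mathcal A_0$, and $\mathbf V_+^T\boldsymbol\Sigma^{1/2}\mathbf H=\mathbf I_q$. The remaining rows of $\boldsymbol\Sigma^{1/2}\mathbf H$ have norm at most
$$(\omega\|\mathbf Z_-\|+\|\mathbf Z\|)\frac{4}{\sqrt m\,\Gamma\omega}\le\frac C\Gamma\le1$$
for large $\Gamma$. □

**Lemma 4.** *Let $1\le l\le R+2$ and $\mathcal B_l=\mathcal A_{l-1}+\operatorname{col}(\mathbf V)+\operatorname{span}(\mu)$. There are affine maps $z_l$ and $\xi_l$ on $\mathcal A_{l-1}$, with values in $\mathcal B_l$ and $\mathcal B_l^\perp$ respectively, such that*
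$$x_l-\mathbf S_la=\mu-\boldsymbol\Sigma a+\boldsymbol\Sigma^{1/2}z_l(a)+\xi_l(a).\tag{7}$$
*With probability at least $1-\alpha/(R+3)$, for all $a\in\mathcal A_{l-1}$,*
$$\|z_l(0)\|\le Cn^{-1/2},\qquad\|z_l(a)-z_l(0)\|\le Cn^{-1/2}\|\boldsymbol\Sigma^{1/2}a\|,\tag{8}$$
$$a^T\mathbf S_la=\{1+O(n^{-1/2})\}\,a^T\boldsymbol\Sigma a,\tag{9}$$
$$\|\xi_l(a)\|^2=\{p+O(\sqrt p)\}\,(\tau+a^T\mathbf S_la/m).\tag{10}$$
*In particular, $\|z_l(a)\|\le Cn^{-1/2}s(a)$ and $\|\xi_l(a)\|\le C\sqrt\gamma\,s(a)$.*

**Proof.** Condition on the earlier folds, and let $\mathbf P$ project onto $\mathcal B_l$. This space has bounded dimension. The matrix $\boldsymbol\Sigma$ commutes with $\mathbf P$ and is the identity on $\mathcal B_l^\perp$. So (7) holds with
$$z_l(a)=\boldsymbol\Sigma^{-1/2}\mathbf P\{x_l-\mu-(\mathbf S_l-\boldsymbol\Sigma)a\},\qquad\xi_l(a)=(\mathbf I_p-\mathbf P)(x_l-\mathbf S_la).$$
Lemma 2 gives $\|\boldsymbol\Sigma^{-1/2}\mathbf P(\mathbf S_l-\boldsymbol\Sigma)\mathbf P\boldsymbol\Sigma^{-1/2}\|\le Cn^{-1/2}$. Also, $z_l(0)$ is $N(0,\tau\mathbf I)$ on $\mathcal B_l$. This proves (8) and (9).

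For (10), write $\xi_l(a)=\mathbf Zv(a)$, where
$$\mathbf Z=(\mathbf I_p-\mathbf P)(\tau^{-1/2}x_l,\mathbf Y_l),\qquad v(a)=(\tau^{1/2},-a^T\mathbf Y_l/m)^T .$$
The matrix $\mathbf Z$ is standard Gaussian on $\mathcal B_l^\perp$ and independent of $\mathbf P\mathbf Y_l$. The vectors $v(a)$ depend only on $\mathbf P\mathbf Y_l$ and span a space of bounded dimension. By Lemma 2, the singular values of $\mathbf Z$ on that space are $\sqrt p+O(1)$. Since $\|v(a)\|^2=\tau+a^T\mathbf S_la/m$, (10) follows. □

Let $\Omega$ be the event on which Lemma 3 and all $R+2$ instances of Lemma 4 hold. Then $\Pr(\Omega)\ge1-\alpha$, and the rest of the argument is deterministic on $\Omega$. Fix $t\in\{0,1\}$. For $a\in\mathcal A_{l-1}$ and $l\le R+1$, define
$$e_l(a)=x_l-\mathbf S_la+(1-t)a\in\mathcal A_l .$$

**Lemma 5.** *Put $\Pi=(1+\sqrt{\theta_1})\prod_{j>q}\{1+\sqrt\gamma/(\lambda_j+t)\}$. On $\Omega$ there is $b\in\mathcal A_R$ such that, with $e=e_{R+1}(b)$,*
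$$s(b)\le C\Pi,\qquad\mathbf V_+^Te=0,\qquad\|\mathbf D^{-1/2}\mathbf V^Te\|\le Cn^{-1/2}\Pi,\qquad\|\boldsymbol\Sigma^{1/2}e\|\le C\sqrt\gamma\,\Pi .$$
*If $\mu=0$, the same holds with $\Pi$ replaced by $1$.*

**Proof.** Define the standardized population residual
$$y(a)=\mathbf D^{-1/2}\mathbf V^T\{\mu-(\mathbf K+t\mathbf I_p)a\}.$$
It satisfies $\|y(a)\|\le\sqrt{\theta_1}+s(a)$ and $\|y(a)-y(a')\|\le\|\boldsymbol\Sigma^{1/2}(a-a')\|$. By (7),
$$\mathbf D^{-1/2}\mathbf V^Te_l(a)=y(a)+\mathbf V^Tz_l(a).\tag{11}$$
By Lemma 3, $y_+(a+\mathbf Hh)=y_+(a)-\mathbf Fh$, where $\mathbf F=\mathbf D_+^{-1}(\boldsymbol\Lambda_++t\mathbf I_q)$ is diagonal with entries in $[1/2,1]$.

*Correction of the strong coordinates.* Suppose that $a\in\mathcal A_{l-1}$ and $B\ge1+\sqrt{\theta_1}$ satisfy
$$s(a)\le CB,\qquad\|y_+(a)\|\le Cn^{-1/2}B.\tag{12}$$
By (8) and (11), the equation $\mathbf V_+^Te_l(a+\mathbf Hh)=0$ is a linear system in $h$. Its matrix is $\mathbf F+O(n^{-1/2})$ and its right side is $O(n^{-1/2}B)$. It therefore has a solution $h=O(n^{-1/2}B)$. The corrected vector $b=a+\mathbf Hh$ satisfies
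$$\mathbf V_+^Te_l(b)=0,\qquad s(b)\le CB,\qquad\|y(b)-y(a)\|\le Cn^{-1/2}B,\qquad\|\boldsymbol\Sigma^{1/2}e_l(b)\|\le C\sqrt\gamma\,B.\tag{13}$$
To check the last bound, split $\boldsymbol\Sigma^{1/2}e_l(b)$ into three parts. The $\mathbf V_+$ part is zero. The $\mathbf V_-$ part has norm at most $\omega\|y(b)+\mathbf V^Tz_l(b)\|\le C\sqrt\gamma B$. The remaining part is $(\mathbf I_p-\mathbf V\mathbf V^T)\{\mu-tb+z_l(b)\}+\xi_l(b)$, which is $O(\sqrt\gamma B)$ by Lemma 4.

*One step for each weak spike.* Let $k=r-q$, and for $1\le l\le k$ put $\nu_l=1/(\lambda_{q+l}+t)$. Define
$$\Pi_l=(1+\sqrt{\theta_1})\prod_{i\le l}(1+\nu_i\sqrt\gamma),$$
so that $\Pi_k=\Pi$. Start from $a_0=\mathbf H\mathbf F^{-1}y_+(0)$. Then $y_+(a_0)=0$, and (12) holds with $B=\Pi_0$.

Suppose $a_{l-1}\in\mathcal A_{l-1}$ satisfies (12) with $B=\Pi_{l-1}$. Let $b_l$ be its correction in fold $l$, and set
$$a_l=b_l+\nu_le_l(b_l)\in\mathcal A_l .$$
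By (13), $s(a_l)\le C\Pi_l$. Since $\mathbf V_+^Te_l(b_l)=0$, we have
$$y_+(a_l)=y_+(b_l)=-\mathbf V_+^Tz_l(b_l)=O(n^{-1/2}\Pi_{l-1}).$$
Thus $a_l$ satisfies (12) with $B=\Pi_l$. The constants grow at each step, but there are at most $R$ steps.

For the weak coordinates, put $\mathbf T_l=\mathbf I_k-\nu_l(\boldsymbol\Lambda_-+t\mathbf I_k)$. Then $\|\mathbf T_l\|\le C(1+\nu_l\sqrt\gamma)$. By (11) and (13),
$$y_-(a_l)=\mathbf T_ly_-(b_l)-\nu_l(\boldsymbol\Lambda_-+t\mathbf I_k)\mathbf V_-^Tz_l(b_l)=\mathbf T_ly_-(a_{l-1})+O(n^{-1/2}\Pi_l).$$
The matrix $\mathbf T_l$ is diagonal and its $l$th diagonal entry is zero, so $\mathbf T_k\cdots\mathbf T_1=0$. Iterating the recursion gives $y_-(a_k)=O(n^{-1/2}\Pi)$.

Finally, let $b$ be the correction of $a_k$ in fold $R+1$. It lies in $\mathcal A_R$, and (11) and (13) give the four assertions. If $\mu=0$, then $a_0=0$ and $y(a_0)=0$, so we may correct $a_0$ directly with $B=1$. □

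**Proof of Theorem 3.** We work on $\Omega$. For $a\in\mathcal A_R$, put
$$\mu'=\mu+\boldsymbol\Sigma^{1/2}z_{R+1}(a),\qquad Q=\|\mu'-\mathbf Ka\|^2+t\,a^T\mathbf Ka .$$
By (7), we have the orthogonal decomposition
$$x-(\mathbf S-\hat\sigma^2\mathbf I_p)a=\{\mu'-\mathbf Ka+(\hat\sigma^2-1)a\}+\xi_{R+1}(a).$$
Using (9), (10) and $\hat\sigma^2=1+O(p^{-1/2})$, we get
$$\hat J_t(a)=Q+O\{n^{-1/2}Q+\epsilon s(a)^2\}.$$

Let $v_j$ be the $j$th column of $\mathbf V$. Completing the square in each direction $v_j$ gives $Q=\theta_t'+U_t(a)$, where $\theta_t'$ is $\theta_t$ evaluated at $\mu'$ and
$$U_t(a)=\sum_{j=1}^r\frac{\lambda_j}{\lambda_j+t}\{v_j^Te_{R+1}(a)\}^2\ge0 .$$
As a function of $\mu$, $\sqrt{\theta_t}$ is a seminorm bounded by the Mahalanobis norm. Hence $|\sqrt{\theta_t'}-\sqrt{\theta_t}|\le Cn^{-1/2}s(a)$. It follows that, for some constant $C_0$ and all $a\in\mathcal A_R$,
$$|\hat J_t(a)-\theta_t-U_t(a)|\le C_0\big[n^{-1/2}\{\theta_t+U_t(a)\}+\epsilon s(a)^2\big].\tag{14}$$
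Take $L\ge2C_0$. By (9), for large $n$ we have $C_0\epsilon s(a)^2\le\operatorname{pen}(a)\le2L\epsilon s(a)^2$. Also $w(1-C_0n^{-1/2})\ge1$.

*Parts (a) and (c).* By (14), $w\{\hat J_t(a)+\operatorname{pen}(a)\}\ge\theta_t$ for every $a\in\mathcal A_R$. So $\hat\theta_t\ge\theta_t$.

For the vector $b$ of Lemma 5, we have $U_t(b)\le C\omega\Pi^2/n\le C\epsilon\Pi^2$. Evaluating (14) at $b$ gives
$$\hat\theta_t\le\theta_t+Cn^{-1/2}\theta_t+C\epsilon\Pi^2\le\theta_t+C(1+\theta_1)\rho_t .$$
If $\mu=0$, we may replace $\Pi$ by $1$, which proves (c).

*Part (b).* Take $t=1$ and $e=x-\mathbf Sa\in\mathcal A_{R+1}$. Apply (9) in fold $R+2$, together with $\hat\sigma^2=1+O(p^{-1/2})$. If $L$ is a large enough constant, then
$$U_1(a)\le e^T\mathbf Ke\le\hat U(a)\le e^T\mathbf Ke+CLn^{-1/2}e^T\boldsymbol\Sigma e .\tag{15}$$
By (14), $\hat J_1(a)-\operatorname{pen}(a)\le w\{\theta_1+U_1(a)\}$. With (15), this gives $\check\theta_1\le\theta_1$.

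At $a=b$, Lemma 5 gives $e^T\mathbf Ke\le C\omega^2\Pi^2/n$ and $e^T\boldsymbol\Sigma e\le C\gamma\Pi^2$. Therefore
$$\hat U(b)\le C\gamma n^{-1/2}\Pi^2=C\sqrt\gamma\,\epsilon\Pi^2 .$$
A last use of (14) yields
$$\check\theta_1\ge\theta_1-Cn^{-1/2}\theta_1-C\sqrt\gamma\,\epsilon\Pi^2\ge\theta_1-C(1+\theta_1)\sqrt\gamma\,\rho_1 .$$
□

## References

Abbe, E., Boix-Adserà, E., 2020. An information-percolation bound for spin synchronization on general graphs. The Annals of Applied Probability 30, 1066–1090.

Aoshima, M., Yata, K., 2018. Two-sample tests for high-dimension, strongly spiked eigenvalue models. Statistica Sinica 28, 43–62.

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

Baik, J., Ben Arous, G., Péché, S., 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. The Annals of Probability 33, 1643–1697.

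Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. The Annals of Statistics 38, 808–835.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, volume 1. North-Holland, Amsterdam, pp. 317–366.

Dicker, L.H., 2014. Variance estimation in high-dimensional linear models. Biometrika 101, 269–284.

Fan, J., Yan, Y., Zheng, Y., 2024. When can weak latent factors be statistically inferred? arXiv:2407.03616.

Golub, G.H., Meurant, G., 2010. Matrices, Moments and Quadrature with Applications. Princeton University Press.

Guo, D., Shamai, S., Verdú, S., 2005. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory 51, 1261–1282.

Helland, I.S., 1990. Partial least squares regression and statistical models. Scandinavian Journal of Statistics 17, 97–114.

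Hong, S., Li, W., Pan, G., 2026. High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Kong, W., Valiant, G., 2018. Estimating learnability in the sublinear data regime, in: Advances in Neural Information Processing Systems 31. arXiv:1805.01626.

Leek, J.T., Storey, J.D., 2007. Capturing heterogeneity in gene expression studies by surrogate variable analysis. PLoS Genetics 3, e161.

Paul, D., 2007. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statistica Sinica 17, 1617–1642.

Polyanskiy, Y., Wu, Y., 2020. Application of the information-percolation method to reconstruction problems on graphs. Mathematical Statistics and Learning 2, 1–24.

Ross, S.A., 1976. The arbitrage theory of capital asset pricing. Journal of Economic Theory 13, 341–360.

Verzelen, N., Gassiat, E., 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24, 3683–3710.

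Wang, P., 2026. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wang, R., Xu, X., n.d. High-dimensional two-sample test under spiked covariance. Manuscript, Beijing Institute of Technology.

Wang, R., Xu, X., 2018. On two-sample mean tests under spiked covariances. Journal of Multivariate Analysis 167, 225–249.

Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. The Annals of Statistics 48, 1981–2007.
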